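# Order-Optimal Online Resource Allocation for Colocated Retraining and Inference of Many Drifting Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server usually hosts many models. Each drifts at its own times, and all draw on one pool of compute for retraining and inference. Deployed schedulers for this problem are heuristic, and the competitive analysis of Cai, Zhou and Huang treats one model with one learning curve. We extend their accuracy model to $K$ models and let an adversary choose the drift times and the learning curve after every drift. If compute can change a model's accuracy by a factor of at most $R\le\infty$, we prove that the best competitive ratio is $\Theta(1/\log\min\{K,R\})$.

The result covers all concave learning curves and resource profiles, with running-average, sliding-window or discounted memory. It assumes that load fluctuates by a bounded factor, and that concepts last and are remembered for a polylogarithmic number of slots. Our algorithm, LADDER, auctions inference compute and then retrains each model at twice the level it won. It uses randomization and profiled learning curves. If either is withheld, the best ratio is polynomially small in $K$. However, when the inference configurations differ in accuracy by a bounded factor, a deterministic version attains the optimal order from accuracy feedback alone.

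## I. Introduction

Models deployed at the edge are small, and they lose accuracy when their data or tasks drift. Retraining restores accuracy, but it takes compute away from the requests being served. Systems such as Ekya [2] and RECL [3] manage retraining for many video streams at once. Their schedulers must decide both how much to retrain and which models to retrain.

Cai, Zhou and Huang [1] gave this co-location paradigm a mathematical model. Accuracy is a concave function of past retraining, multiplied by the profit of the current inference configuration. Their algorithm ORRIC has a competitive ratio of order $f(0)/f(A^T_{\max})$, the accuracy without retraining divided by the accuracy with full retraining. The analysis concerns one model whose learning curve never changes. They leave changing curves, windowed and discounted memory, and closed-loop algorithms for future work.

A shared server raises a difficulty that a single model does not. Retraining pays off only until the model drifts again, and the scheduler does not know which model will drift next. If it spreads compute evenly, no model gets enough. If it concentrates compute, one drift can destroy the investment. This leads to our central question:

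*How much of the clairvoyant optimum can an online scheduler secure when many models share a server and drift unpredictably?*

Our contributions are as follows.

1. We formulate co-location for $K$ models, with adversarial drift times and a new learning curve after every drift (Section III).
2. We design LADDER (Section IV) and prove that its competitive ratio is $\Omega(1/\log\min\{K,R\})$. No online algorithm has a better order (Section V). For bounded $R$, the guarantee does not depend on the number of models.
3. We identify what a scheduler needs in order to reach this ratio. In general it needs both randomization and profiling. When returns to scale are bounded, it needs neither, and it need not detect drifts (Section V).

## II. Background and Related Works

### A. Retraining under Limited Resources

Ekya [2] uses a micro-profiler to estimate how much each model would gain from retraining. It then allocates compute heuristically over the current retraining window. Our *profiled* schedulers idealize this design. Our *feedback-only* schedulers are closed-loop algorithms of the kind suggested in [1].

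Beytur et al. [4] derive optimal training policies under sudden drift. They consider one model, independent and identically distributed concept durations, and a time-average training budget. We know of no earlier nontrivial competitive guarantee for many models under adversarial drift.

### B. Online Allocation

Patton [5] obtains the ratio $1-1/e$ for online allocation with concave, diminishing-returns objectives. Our objective is not concave, and the value of an allocation is unknown when it is made.

In improving bandits, the reward of an arm grows concavely as it is pulled. With $K$ arms, deterministic algorithms lose a factor $\Theta(K)$ [6] and randomized ones a factor $\tilde\Theta(\sqrt K)$ [7]. Our lower bound for feedback-only schedulers adapts the construction in [7], in which all curves but one flatten early.

**Remark:** Several ingredients of our work are classical. Raising a commitment geometrically while a candidate keeps succeeding appears in TCP slow start [8] and in the winner-picking algorithm of Awerbuch et al. [9]. Hiding the last survivor is a standard source of logarithmic lower bounds [10]. Our charging argument uses a median version of the Hardy–Littlewood maximal function [11], [12]. We prove every statement that we use.

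## III. System Model and Problem Formulation

### A. System Overview

A server hosts $K\ge2$ models during slots $1,\dots,T$. Drifts divide the timeline of each model into intervals, called *concepts*. Retraining done in one concept does not carry over to the next. The drift times and the parameters of all concepts form the input. The input is fixed before the algorithm makes its random choices.

### B. Resource Allocation Model

In each slot, we set aside the compute for every model's cheapest inference configuration and normalize the remainder to 1. Model $k$ receives $u_k(t)\ge0$ for retraining and $v_k(t)\ge0$ for better inference, subject to

$$\sum_{k=1}^K\big(u_k(t)+v_k(t)\big)\le1. \tag{1}$$

Configurations in [1] have per-sample costs. Unlike [1], we let a model divide the samples of a slot among several configurations. The best retraining profit $a(u)$ and the best inference profit $b(v)$ are then concave in compute. We absorb the request volume into $a$ and $b$, so it may change arbitrarily at a drift. Corollary 2 treats fluctuations of volume and capacity within a concept.

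### C. Long-term Accuracy Model

Each concept has its own profits $a,b$, learning curve $f$, and memory weights

$$g(i)=\alpha^{i-1}\mathbf 1[i\le w],\qquad 0<\alpha\le1,\quad w\in\{1,2,\dots,\infty\}.$$

When discussing one concept, we drop the model index and number its slots $1,\dots,d$. For $s<t$, put

$$\kappa_t(s)=\frac{g(t-s)}{\sum_{i=1}^{t-1}g(i)},\qquad x_t=\sum_{s<t}\kappa_t(s)\,a(u_s),$$

so that $x_1=0$. The reward in slot $t$ is $f(x_t)b(v_t)$. Taking $\alpha=1$ and $w=\infty$ gives the accuracy model of [1]. The other choices give its discounted and windowed variants, with the window normalized by its own length. The problem is

$$\max\ \sum_{\text{concepts of all models}}\ \sum_{t=1}^{d}f(x_t)\,b(v_t)\quad\text{subject to (1)}. \tag{P}$$

**Assumption 1.** *In every concept, $a$, $b$ and $f$ are nonnegative, nondecreasing and concave on $[0,\infty)$.*

Any such function $\phi$ satisfies

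$$\phi(\theta y)\ge\theta\phi(y)\qquad(0\le\theta\le1). \tag{2}$$

Let $S(c)=f(a(c))\,b(c)$ be the reward of a model that steadily receives $c$ for each task. Two parameters describe a class of inputs.

- The *range* $R\in[2,\infty]$ is a bound such that $S(1)\le R\,S(0)$ in every concept.
- The *returns to scale* $\Gamma\in[1,\infty]$ is a bound such that $S(c')/c'\le\Gamma S(c)/c$ in every concept, for all $0<c\le c'\le1$.

The value $\infty$ imposes no restriction. In the notation of [1], a concept has range at most $\frac{f(A^T_{\max})A^I_{\max}}{f(0)A^I_{\min}}$. Since $f\circ a$ is concave, its returns to scale are at most $A^I_{\max}/A^I_{\min}$, however severe the drift. This quotient is about 1.8 for the student model in [1]. Set

$$H=\lceil\log_2\min\{K,R\}\rceil .$$

The *memory length* $W$ of a concept is the largest integer $W\le d$ with $g(W)\ge1/2$. If $W<d$, then $w=W$ or $\alpha^W<1/2$. In all cases,

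$$\tfrac12\le g(i)\le1\ \ (i\le W),\qquad g(i)\le2^{-\lfloor(i-1)/W\rfloor}\ \ (i\le d),\qquad\sum_{i\le d}g(i)\le2W. \tag{3}$$

**Assumption 2.** *Every concept has $W\ge128H^2$.*

In words, the scheduler acts faster than models drift or forget. Some such condition is necessary. Take $T=2$, $a(u)=u$, $b=1$ and $f(x)=x$, and let all models but a random one drift to $f=0$ after the first slot. Every scheduler then earns at most $1/K$ of the optimum in expectation.

We consider two kinds of online schedulers.

- A *profiled* scheduler learns $(a,b,f,g)$ when a concept begins. It does not learn when the concept will end.
- A *feedback-only* scheduler sees each model's inference profit function $b$ and current quality $f(x_t)$ at the start of each slot. It is not told about drifts.

### D. Existing Approaches

Inference-Only can earn as little as $1/R$ of the optimum. An equal split can lose a factor of order $K$ or more when only one model benefits from compute. Convex methods do not apply directly, because retraining and inference are complements. Even linear $a$, $b$ and $f$ give $S(c)=c^2$.

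There are also three separate sources of logarithmic loss. The scheduler does not know which concepts will survive. It does not know at what scale each model should be run. Finally, a clairvoyant scheduler gains extra influence by retraining at the start of a concept, since $\sum_t\kappa_t(s)\approx\ln(d/s)$ for a running average. Treating these sources separately would multiply the losses. We show that together they cost a single logarithm.

## IV. Algorithm Design

The design has three steps. We first replace each concept by a ladder of compute levels with diminishing returns (Lemma 1). We then select levels by an auction (Lemma 2). Finally, we turn the levels into feasible allocations (Lemma 3).

### A. Dealing with the Objective of (P)

Let $h=\lceil\log_2K\rceil$ and $p_j=2^{j-h}$ for $0\le j\le h$. Thus $Kp_0\le1$ and $p_h=1$. For each concept, define

$$\omega_j=\max_{j\le i\le h}\frac{S(p_i)}{p_i},\qquad V_j=\omega_jp_j,\qquad\omega_{h+1}=0.$$

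Let $c_j\in\{p_j,\dots,p_h\}$ attain the maximum. Then $V_j$ is the expected reward from running the model at scale $c_j$ with probability $p_j/c_j$, counting nothing otherwise.

**Lemma 1.** *The sequence $\omega_j$ is nonincreasing, the sequence $V_j$ is nondecreasing, and $S(1)=V_h\le2^HV_0$. For all $0\le j\le h$ and $y\in[0,1]$,*

$$S(y)\le V_j+2\omega_{j+1}y. \tag{4}$$

*Proof.* The first claim is immediate. For $j<h$, we have $V_j=\max\{S(p_j),V_{j+1}/2\}$ and $S(p_j)\le S(p_{j+1})\le V_{j+1}$. This gives the second claim. The third follows from $V_0\ge p_0\omega_h=2^{-h}V_h$ and $V_0\ge S(0)\ge V_h/R$.

If $y\le p_j$, then $S(y)\le V_j$. Otherwise $p_i/2<y\le p_i$ for some $i>j$, and $S(y)\le S(p_i)\le2\omega_{j+1}y$. ∎

### B. The LADDER Algorithm

Algorithm 1 runs once per slot. It sorts $Kh$ numbers and takes $O(K\log^2K)$ time.

> **Algorithm 1: LADDER**
>
> **Input:** bids $0\le Q_k(0)\le\dots\le Q_k(h)$ for every model $k$.
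>
> 1. Set $\ell_k=0$ for all $k$.
> 2. Scan the pairs $(k,j)$ with $j\ge1$ in nonincreasing order of $Q_k(j)/p_j$. At each pair, set $\ell_k\leftarrow\max\{\ell_k,j\}$ and $\beta\leftarrow Q_k(j)/p_j$.
> 3. Stop as soon as $\sum_{k:\ell_k>0}p_{\ell_k}\ge1$.
>
> **Output:** the inference level $\ell_k$ and the retraining level $\ell_k^+=\min\{\ell_k+1,h\}$.

We call the final value of $\beta$ the *price* of the slot.

**Lemma 2.** *In every slot:*

1. $\sum_kp_{\ell_k}\le3$;
2. *if $Q_k(j)>\beta p_j$, then $\ell_k\ge j$;*
3. $\sum_kQ_k(\ell_k)\ge\beta$.

*Proof.* The stopping condition is eventually met because $p_h=1$. The last step adds at most 1 to the sum in line 3, and the models at level 0 contribute at most $Kp_0\le1$. This proves part 1. Every pair with ratio above $\beta$ has been scanned, which proves part 2. Every model with $\ell_k>0$ has $Q_k(\ell_k)\ge\beta p_{\ell_k}$. Summing proves part 3. ∎

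### C. Bids and Allocations

Within one concept, write $Q_t$ and $\ell_t$ for the bids and the level in slot $t$. Define the *maturity* of level $j$ by

$$N_t(j)=\sum_{s<t}\kappa_t(s)\,\mathbf 1[\ell_s^+\ge j].$$

This is the weighted share of the past in which the model was retrained at level $j$ or higher. Note that $N_t(0)=1$ for $t\ge2$.

**LADDER-P (profiled, randomized).** Each model bids

$$Q_t(j)=\max_{i\le j}V_iN_t(i).$$

At the start of each concept, it draws an independent uniform $\xi\in[0,1]$ and sets

$$U(j)=\max_{i\le j}\ c_i\,\mathbf 1[\xi\le p_i/c_i].$$

In slot $t$, it requests $U(\ell_t^+)$ for retraining and $U(\ell_t)$ for inference. All requests are divided by $Y_t=\max\{1,\text{sum of all models' requests}\}$. The draw $\xi$ is kept throughout the concept, so that the model is served at the scale at which it was retrained.

**LADDER-F (feedback-only, deterministic).** For finite $\Gamma$, each model bids

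$$Q_t(j)=9\Gamma f(x_t)\,b(p_j/9).$$

It receives $u_t=p_{\ell_t^+}/9$ and $v_t=p_{\ell_t}/9$. The common factor $9\Gamma$ does not affect the selected levels, so the scheduler need not know it.

Neither version uses $T$ or $R$.

**Lemma 3.** *Both versions satisfy (1), and their bids satisfy*

$$Q_t(j)\ge V_iN_t(i)\qquad(i\le j). \tag{5}$$

*A model's expected reward in slot $t$ is at least $Q_t(\ell_t)/400$ under LADDER-P. Its reward equals $Q_t(\ell_t)/(9\Gamma)$ under LADDER-F.*

The proof is in Appendix A.

**Remark:** A model below the top level is always retrained one level above the level at which it is served. The higher level gradually matures, its bid rises, and the model climbs if the price permits. The compute placed at risk of a drift is thus proportional to compute that is already earning reward.

## V. Performance Analysis

**Definition 1.** *An algorithm has competitive ratio (CR) $c$ on a class of inputs if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ on every input in the class. Here $\mathrm{OPT}$ is the optimum of (P) with the whole input known in advance.*

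All classes below are subject to Assumptions 1 and 2.

**Theorem 1.** *LADDER-P has CR $\Omega(1/H)$, and LADDER-F has CR $\Omega(1/(\Gamma H))$. The implied constants are absolute.*

The proof is in Appendix B.

**Insight:** A model has at most $H$ levels to climb. Suppose it fails to reach a level whose reward per unit of compute is $\omega$. Then prices must have been at least of order $\omega/H$. The earlier the climb could have started, the higher the prices must have been, and the increase is logarithmic. It matches the extra influence that the optimum gains from early retraining, so these two logarithms cancel.

**Theorem 2.** *Let $M$ be an integer with $2\le M\le K$ and $M^2+1\le R$. No online algorithm has CR above $7/\ln M$. This holds even if $\Gamma=1$ and the algorithm is randomized, profiled, and knows $T$.*

The proof is in Appendix C. For $R\ge5$, take $M=\min\{K,\lfloor\sqrt{R-1}\rfloor\}$. For $R<5$, use the trivial bound of 1. Theorems 1 and 2 then show that the best competitive ratio for (P) is

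$$\boxed{\Theta\!\left(\frac1{\log\min\{K,R\}}\right).}$$

**Insight:** For bounded $\Gamma$, LADDER-F already has the optimal order. Profiling and drift detection can then improve the worst-case guarantee by only a constant factor.

Theorem 1 also allows $f(0)=0$. If inference configurations are fixed, we may therefore apply it to $f-f(0)$ with $R=\infty$. Given measurements of this gain, LADDER-F secures an $\Omega(1/\log K)$ share of the best possible *improvement over Inference-Only*.

**Theorem 3.** *Consider inputs with $\Gamma\le K+1$ and $R\le(K+1)^2$. As $K\to\infty$:*

1. *every deterministic scheduler, even a profiled one, has CR $O(\log K/K)$;*
2. *every feedback-only scheduler, even a randomized one, has CR $O\big(\sqrt{\log\log K/K}\big)$.*

The proof is in Appendix D. Table I summarizes the three theorems.

**Table I. Best competitive ratio when $R$ is unrestricted.**

| Scheduler | $\Gamma$ unrestricted | $\Gamma$ bounded |
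|---|---|---|
| Randomized, profiled | $\Theta(1/\log K)$ | $\Theta(1/\log K)$ |
| Randomized, feedback-only | $\tilde O(1/\sqrt K)$ | $\Theta(1/\log K)$ |
| Deterministic, either kind | $\tilde O(1/K)$ | $\Theta(1/\log K)$ |

**Insight:** With strong returns to scale, the scheduler must concentrate on a few models. Profiling identifies the worthwhile candidates, and randomization protects the choice among them from drift. Part 1 also shows that the factor $\Gamma$ in Theorem 1 is necessary for deterministic schedulers, up to logarithms.

The next two results concern hardware and load. Their proofs are in Appendix E.

**Corollary 1.** *Suppose the online scheduler has $\sigma\ge1$ units of compute per slot and the optimum has one unit. The best CR is then $\Theta(\min\{1,\sigma/H\})$. Hence a factor $\Theta(H)$ in compute is necessary and sufficient for a constant ratio.*

**Corollary 2.** *Suppose capacity varies in $[1,\Delta]$, and the request volume within each concept varies between a known nominal value and $\Delta$ times that value. LADDER-P, run on the nominal input, has CR $\Omega(1/(\Delta^5H))$. If $\Delta$ and $R$ are unrestricted, no algorithm has CR above $1/K$.*

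## VI. Conclusion

We determined the order of the best competitive ratio for colocated retraining and inference of many drifting models. The loss is logarithmic in the smaller of the number of models and the accuracy range. It is attained by retraining each model one level above the level at which it is served. Our constants are large and unoptimized, and we have not evaluated LADDER experimentally. The sharp constant and the exact dependence on load fluctuation remain open.

## Appendix

### A. Proof of Lemma 3

*LADDER-F.* Since $p_{\ell^+}\le2p_\ell$, Lemma 2 bounds the total allocation by $(3+6)/9=1$. We have $x_t\ge N_t(i)\,a(p_i/9)$. For $i\le j$, inequality (2) and the definition of $\Gamma$ give

$$Q_t(j)\ge9\Gamma N_t(i)\,S(p_i/9)\ge N_t(i)\,\omega_ip_i .$$

This is (5). The claim about the reward is the definition of the bid.

*LADDER-P.* Feasibility and (5) hold by construction. By induction over slots, the bids and levels depend only on the input, and not on the random draws.

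Fix a concept and its draw $\xi$. Every concept has $U(j)\le1$ and $\mathbb E\,U(j)\le\sum_{i\le j}p_i\le2p_j$. In each slot of the fixed concept, its model requests at most 2. The other models' requests are independent of $\xi$. Lemma 2 therefore gives

$$\mathbb E[Y_t\mid\xi]\le2+6\sum_kp_{\ell_k}\le20 .$$

The function $(y,y')\mapsto1/(yy')$ is convex for positive arguments. By Jensen's inequality, $\mathbb E[1/(Y_sY_t)\mid\xi]\ge1/400$ for any slots $s,t$ of the concept.

Choose $i\le\ell_t$ with $Q_t(\ell_t)=V_iN_t(i)$, and suppose $\xi\le p_i/c_i$. Then $v_t\ge c_i/Y_t$, and $u_s\ge c_i/Y_s$ whenever $\ell_s^+\ge i$. Applying (2) to $a$, $f$ and $b$ gives

$$f(x_t)b(v_t)\ge S(c_i)\sum_{s<t}\frac{\kappa_t(s)\mathbf 1[\ell_s^+\ge i]}{Y_sY_t}.$$

The expected reward is thus at least $(p_i/c_i)S(c_i)N_t(i)/400=Q_t(\ell_t)/400$. ∎

### B. Proof of Theorem 1

Let $\beta_t$ be the price in slot $t$. Let $\Sigma$ be the sum of $Q_t(\ell_t)$ over all models and slots. We prove that

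$$\mathrm{OPT}\le2048\,\Sigma+737280\,H\sum_{t=1}^T\beta_t . \tag{6}$$

Lemma 2 gives $\sum_t\beta_t\le\Sigma$, so (6) implies $\mathrm{OPT}\le2^{20}H\Sigma$. Lemma 3 then proves both claims.

**Step 1: Blocks.** Split each concept as evenly as possible into $\lceil d/W\rceil$ consecutive blocks. Every block $B$ has a length $n\in[W/2,W]$, so $n\ge64H^2$.

Put $r(B)=\sum_{t\in B}Q_t(\ell_t)$. Let $j_B$ be the largest $j\le h$ with

$$nV_j\le1024\,r(B). \tag{7}$$

Such a $j$ exists, since (5) gives $r(B)\ge(n-1)V_0$. Write $\omega_B=\omega_{j_B+1}$.

**Step 2: Low prices let a model climb.**

**Lemma 4.** *Let $B$ be a block of length $n$. Let $m$ be a real number with $\max\{4H,n2^{-H}\}\le m\le n$, and require $m=n$ unless $B$ is the first block of its concept. Fix $\lambda\ge0$, and call a slot cheap if its price is at most $\lambda$. Suppose that, for every integer $i\in[m,n]$, at least half of the first $i$ slots of $B$ are cheap. Then*

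$$\omega_B\ln\Big(1+\frac n{8m}\Big)\le32H\lambda .$$

*Proof.* Put $L=\ln(1+n/(8m))$. Since $n/m\le2^H$, we have $L\le H$. The product $m\ln(1+n/(8m))$ increases with $m$, and $n\ge64H$. Hence $mL\ge4H\ln3\ge4H$.

Suppose that $\omega_BL>32H\lambda$. Then $\omega_B>\lambda\ge0$, so $j=j_B+1$ is at most $h$. We show that $j$ satisfies (7), which contradicts the choice of $j_B$.

List the cheap slots of $B$ as $t_0<t_1<\cdots$. There are at least $n/2$ of them. We claim that

$$\kappa_{t_\tau}(t_{\tau'})\ge\frac1{8(m+\tau)}\qquad(\tau'<\tau). \tag{8}$$

By (3), the numerator of $\kappa$ is at least $1/2$. In the first block, the denominator is at most $t_\tau$, and the hypothesis gives $t_\tau\le\max\{m,2\tau+2\}$. In any other block, the denominator is at most $2W\le4m$. This proves (8).

Let $y_i=me^{iL/H}$, so that $y_0=m$ and $y_H=m+n/8$. We show by induction on $i=0,\dots,H$ that

$$m+\tau>y_i\quad\Longrightarrow\quad\ell_{t_\tau}\ge j-H+i. \tag{9}$$

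Write $j'=j-H+i$. There is nothing to prove if $j'\le0$, so assume $j'\ge1$.

For $i=0$, we have $\tau\ge1$, so $N_{t_\tau}(0)=1$. By (5) and Lemma 1,

$$Q_{t_\tau}(j')\ge V_0\ge2^{-H}V_j=\omega_Bp_{j'}>\lambda p_{j'} .$$

The slot is cheap, so Lemma 2 gives (9).

For $i\ge1$, put $y=m+\tau>y_i$. At least $y-y_{i-1}-1$ indices $\tau'<\tau$ satisfy $m+\tau'>y_{i-1}$. By induction, the retraining level in those slots is at least $j'$. Using (8), $L\le H$ and $mL\ge4H$, we get

$$N_{t_\tau}(j')\ge\frac{y-y_{i-1}-1}{8y}\ge\frac18\Big(1-e^{-L/H}-\frac1m\Big)\ge\frac18\Big(\frac L{2H}-\frac L{4H}\Big)=\frac L{32H}.$$

Since $\omega_{j'}\ge\omega_B$, inequality (5) gives $Q_{t_\tau}(j')>\lambda p_{j'}$. Lemma 2 completes the induction.

By (9) with $i=H$, every cheap slot with $\tau>n/8$ has level at least $j$. If $\tau\ge n/4+1$, at least $n/8$ such slots precede $t_\tau$. Each has weight at least $1/(16n)$ by (8). Hence $N_{t_\tau}(j)\ge1/128$, and $Q_{t_\tau}(\ell_{t_\tau})\ge V_j/128$.

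At least $n/4-2\ge n/8$ cheap slots have $\tau\ge n/4+1$. Thus $r(B)\ge nV_j/1024$, which is the desired contradiction. ∎

**Step 3: One price sequence for all models.** For an interval $J$ of slots, let $\operatorname{med}(J)$ be the smallest $\lambda$ such that at least half of $J$ has price at most $\lambda$. For an integer $q\ge0$, define

$$\pi_q(s)=\max\{\operatorname{med}(J):\operatorname{dist}(s,J)\le q|J|\}.$$

Here $J$ ranges over all intervals of the server's timeline, so $\pi_q$ is the same for all models.

**Lemma 5.** $\sum_s\pi_q(s)\le4(q+1)\sum_t\beta_t$.

*Proof.* Fix $\lambda\ge0$ and let $E=\{t:\beta_t>\lambda\}$. If $\pi_q(s)>\lambda$, some interval $J$ has $|J\cap E|>|J|/2$ and $\operatorname{dist}(s,J)\le q|J|$. The smallest interval $J'$ containing $J$ and $s$ then satisfies $|J'|\le2(q+1)|J'\cap E|$.

Cover $\{s:\pi_q(s)>\lambda\}$ by a minimal family of these intervals. No slot lies in three of them, so the covered set has size at most $4(q+1)|E|$. Integrating over $\lambda$ proves the lemma. ∎

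Set $\Pi(s)=\sum_{q\ge0}2^{-q/2}\pi_{2q}(s)$. Since $\sum_{q\ge0}(2q+1)2^{-q/2}<20$, Lemma 5 gives

$$\sum_s\Pi(s)\le80\sum_t\beta_t . \tag{10}$$

Also, $\ln(9/8)>1/9$. Lemma 4 with $m=n$ therefore gives, for every block,

$$\omega_B\le288H\operatorname{med}(B). \tag{11}$$

**Step 4: Charging the optimum.** Let $(u^*,v^*)$ be an optimal allocation, and fix a concept. Put $\bar u_t=\sum_{s<t}\kappa_t(s)u_s^*$, and let $B(t)$ be the block containing $t$. Jensen's inequality gives $x_t^*\le a(\bar u_t)$. By (4), the optimum's reward in slot $t$ is at most

$$S(\max\{\bar u_t,v_t^*\})\le V_{j_{B(t)}}+2\omega_{B(t)}(\bar u_t+v_t^*).$$

Let $B_1$ be the first block, and let $n_1$ be its length. Call slot $t$ *early* if $t\le n_12^{-H}$. By Lemma 1 and (7), the early slots earn at most $n_12^{-H}S(1)\le n_1V_0\le1024\,r(B_1)$ in total. Applying (7) to the remaining slots, we bound the optimum's reward in the concept by

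$$2048\sum_Br(B)+2\sum_s\big(\omega_{B(s)}v_s^*+G_su_s^*\big),\qquad G_s=\sum_{\substack{t>s\\ t\text{ not early}}}\omega_{B(t)}\kappa_t(s). \tag{12}$$

By (11), $\omega_{B(s)}\le288H\,\Pi(s)$. We bound $G_s$ block by block.

*The first block.* This block contributes only if $s\in B_1$. Put $m_0=\max\{s,n_12^{-H}\}$ and $m=\max\{m_0,4H\}$. For $t\in B_1$, inequality (3) gives $\kappa_t(s)\le2/(t-1)\le4/t$. The contribution is therefore at most $4\omega_{B_1}(1+\ln(n_1/m_0))$.

Since $4H\le\sqrt{n_1}$, we have $\ln(n_1/m_0)\le2\ln(n_1/m)$. Moreover, $1+\ln z\le9\ln(1+z/8)$ for $z\ge1$, as one checks at $z=1$ and by differentiating. So the contribution is at most

$$72\,\omega_{B_1}\ln\Big(1+\frac{n_1}{8m}\Big).$$

Every prefix of $B_1$ of length at least $m$ contains $s$. Lemma 4 thus applies with $\lambda=\pi_0(s)$, and bounds the contribution by $2304H\pi_0(s)$.

*The other blocks.* Let $B\ne B_1$ lie $q\ge0$ blocks after $B(s)$, and let $t\in B$ with $t>s$. The denominator of $\kappa_t(s)$ is at least $W/4$. Since $t-s-1\ge(q-1)W/2$, inequality (3) bounds the numerator by $2^{1-q/2}$. Hence

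$$\sum_{t\in B,\ t>s}\kappa_t(s)\le8\cdot2^{-q/2}.$$

Also, $\operatorname{dist}(s,B)\le qW\le2q|B|$, so (11) gives $\omega_B\le288H\pi_{2q}(s)$. Together, these blocks contribute at most $2304H\,\Pi(s)$.

Both coefficients in (12) are therefore at most $4608H\,\Pi(s)$, a bound that does not depend on the model. Summing (12) over all concepts and using (1), we obtain

$$\mathrm{OPT}\le2048\,\Sigma+9216H\sum_s\Pi(s).$$

Inequality (10) now gives (6). ∎

### C. Proof of Theorem 2

Fix an integer $n_0\ge128H^2$. Let $n$ be large and put $T=n+2n_0$. All concepts use running-average memory, $a(u)=u$ and $b=1$.

Exactly $M$ models start *alive*, with $f(x)=x+M^{-2}$. The others have $f=0$ throughout. Live model $k$ drifts to $f=0$ after slot $n_0+\tau_k$. The variables $\tau_k\in\{0,\dots,n\}$ are independent, with

$$\Pr[\tau_k\ge i]=M^{-\sqrt{i/n}}\qquad(0\le i\le n).$$

Every such input satisfies Assumptions 1 and 2. It has range at most $M^2+1$, and $\Gamma=1$.

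With probability $1-(1-1/M)^M\ge1-1/e$, some model has $\tau_k=n$. Giving that model all the compute earns at least $n$. Thus $\mathbb E[\mathrm{OPT}]\ge(1-1/e)n$.

Now fix an online algorithm, and let $0\le i'<i\le n$. Condition on its random choices and on everything it knows in slot $n_0+i'$. A model alive in that slot is still alive in slot $n_0+i$ with probability

$$M^{-(\sqrt i-\sqrt{i'})/\sqrt n}\le e^{-\varepsilon_i(i-i')},\qquad\varepsilon_i=\frac{\ln M}{2\sqrt{in}}.$$

Each slot supplies at most one unit of retraining. The expected past retraining held by the models alive in slot $n_0+i$ is therefore at most

$$n_0+\sum_{l\ge1}e^{-\varepsilon_il}\le n_0+1/\varepsilon_i .$$

So the expected reward in that slot is at most $1/M+(n_0+1/\varepsilon_i)/i$. The first $n_0$ slots earn at most 2 each. Summing, and using $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and $M\ge e\ln M$, we get

$$\mathbb E[\mathrm{ALG}]\le\frac{(4+1/e)\,n}{\ln M}+O(n_0\log n).$$

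A competitive ratio that holds on every input also holds on average over inputs. Letting $n\to\infty$ bounds it by $\frac{4+1/e}{(1-1/e)\ln M}<\frac7{\ln M}$. ∎

### D. Proof of Theorem 3

Both constructions use running-average memory, $a(u)=u$ and $b(v)=v+1/K$. Since $\sum_kb(v_k)\le2$, the reward of a slot is at most twice the largest current quality $f(x)$. All curves below meet the stated bounds on $\Gamma$ and $R$. Put $n_0=128\lceil\log_2K\rceil^2$.

*Part 1.* Let $n=(K-1)n_0$ and $T=n+n_0$. Every model starts with $f(x)=x+1/K$. It drifts to $f=0$ after the slot in which its total retraining reaches $n_0$, or after slot $n$ if that comes first. The algorithm is deterministic, so this rule defines a fixed input. Every concept lasts at least $n_0$ slots.

The total retraining in the first $n$ slots is at most $(K-1)n_0$. Hence some model keeps its first concept for all $n$ slots. Giving it $u=v=1/2$ shows that $\mathrm{OPT}\ge(n-1)/4$.

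Under the algorithm, every model in its first concept has $x_t\le\min\{1,n_0/(t-1)\}$ for $t\ge2$. Therefore

$$\mathrm{ALG}\le\frac{2n}K+2\sum_{i=1}^{n-1}\min\Big\{1,\frac{n_0}i\Big\}\le2n_0(2+\ln K).$$

The ratio is $O(\log K/K)$.

*Part 2.* Let $T=n_0$, with no drift. Put $\Lambda=1+\ln T$ and $\varepsilon=\sqrt{\Lambda/K}$. One uniformly random *special* model has $f(x)=x+1/K$. The others have $f(x)=\min\{x,\varepsilon\}+1/K$. As above, $\mathrm{OPT}\ge(T-1)/4$.

Fix the algorithm's random choices, and run it on the input in which all $K$ curves are capped. Writing $x_k(t)$ for the state of model $k$ in this run, we have

$$\sum_k\max_tx_k(t)\le\sum_k\sum_{s=1}^T\frac{u_k(s)}s\le\Lambda .$$

So at most $\Lambda/\varepsilon$ models ever have $x_k(t)>\varepsilon$. The special model is among them with probability at most $\Lambda/(\varepsilon K)=\varepsilon$. Otherwise, the true run has the same observations and decisions as this run.

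In every run, $x_k(t)\le1$. Hence $\mathbb E[\mathrm{ALG}]\le2T(1/K+2\varepsilon)$. Since $\Lambda=O(\log\log K)$, the claim follows. ∎

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Change the stopping threshold in Algorithm 1 to $\sigma$, and set $\beta=0$ if the pairs run out first. Lemma 2 then holds with $\sum_kp_{\ell_k}\le3\sigma$ and $\sum_kQ_k(\ell_k)\ge\sigma\beta$. In LADDER-P, take $Y_t=\max\{1,\sigma^{-1}\cdot\text{sum of all requests}\}$.

The proofs of Lemma 3 and of (6) are unchanged. Since now $\sum_t\beta_t\le\Sigma/\sigma$, we get $\mathrm{OPT}=O(1+H/\sigma)\,\mathbb E[\mathrm{ALG}]$.

Conversely, the extra compute multiplies the bound on $\mathbb E[\mathrm{ALG}]$ in Appendix C by at most $\sigma$. Inputs with constant positive rewards show that the ratio cannot exceed 1. ∎

*Corollary 2.* Let $\delta_t\in[1,\Delta]$ be the volume relative to its nominal value. As in [1], costs are per sample and slots are weighted by volume. The reward in slot $t$ is therefore

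$$\delta_t\,b(v_t/\delta_t)\ f\!\left(\frac{\sum_{s<t}g(t-s)\,\delta_s\,a(u_s/\delta_s)}{\sum_{s<t}g(t-s)\,\delta_s}\right).$$

By (2) and monotonicity, $\phi(y)\le\delta\phi(y/\delta)\le\Delta\phi(y)$ for $\phi\in\{a,b\}$ and $\delta\in[1,\Delta]$. So the reward of any fixed allocation lies between $\Delta^{-1}$ and $\Delta^2$ times its nominal reward.

Dividing an optimal allocation by $\Delta$ makes it satisfy (1), and reduces its nominal reward by a factor of at most $\Delta^2$. The true optimum is thus at most $\Delta^4$ times the nominal optimum. LADDER-P keeps at least $1/\Delta$ of its nominal reward, so Theorem 1 gives the first claim.

For the second claim, take $a(u)=u$, $b=1$, $f(x)=x$ and running-average memory, with no drift and $T=128H^2$. In the last slot, multiply the volume of one uniformly random model by $\Delta$. Then $\mathrm{OPT}\ge\Delta$, while $\mathbb E[\mathrm{ALG}]\le T+\Delta/K$. Let $\Delta\to\infty$. ∎
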